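# Depth Slows Learning of Easy Tasks: The Training-Time Exponent of Deep Linear Networks Saturates at L/(L−2)

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a neural network often decays as a power of training time, and the exponent can depend on depth. For depth-$L$ linear networks on power-law tasks with task exponent $p$, Watanabe, Karakida and Teramae (2026) proved that depth raises the exponent when $p<1$ and leaves it equal to $p$ when $p>1$. The second statement assumes an initialization that vanishes with the input dimension, and it does not count the time spent escaping from the origin. We determine what holds without these two concessions. For all $p\ge1$, we prove matching upper and lower bounds on the loss at every initialization scale up to the standard one. They show that the earlier smallness assumption is necessary, including its logarithmic form at $p=1$. When escape time is counted and the scale is optimally tuned, the best dimension-uniform exponent on easy tasks is exactly $\min\{p,L/(L-2)\}$ for $L\ge3$. Depth therefore worsens the exponent once $L>2p/(p-1)$. Initializing the first layer at zero removes this saturation, whereas doing so for any other layer does not.

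## 1 Introduction

Scaling laws summarize training by a few exponents (Kaplan et al., 2020), and solvable models help explain which features of a task or an architecture set them. In models with power-law spectra, feature learning improves the training-time exponent on difficult tasks and is predicted to leave it unchanged on easy ones (Bordelon et al., 2025).

Watanabe, Karakida and Teramae (2026), henceforth WKT, established this picture rigorously for deep linear networks. Let $d$ be the input dimension, $i^{-a}$ the decay of the covariance eigenvalues, and $s$ the initialization scale. For difficult tasks, $p<1$, they obtain the exponent $pL/[1+p(L-1)]$. For easy tasks, $p>1$, they obtain the exponent $p$ at every depth, uniformly over a time window of length of order $d^a$.

The easy-task result assumes $s^2\lesssim d^{-a(p-1)}$ and measures time from the end of an initial plateau. For $L\ge3$ the plateau has length of order $s^{-(L-2)}$. Under their assumption it outlasts the entire scaling window as soon as $(p-1)(L-2)>2$. Either the assumption is an artifact of the proof, or depth is harmful on easy tasks. Deciding this requires the loss at larger initialization scales, which WKT leave open for $p\ge1$.

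We show that depth is harmful. Our contributions are the following.

- **A loss law at every initialization scale.** For $p\ge1$ and $0<s\le1$, we determine the loss up to constants throughout the scaling window (Theorem 4.1). It is the WKT law plus a noise term that depends on the initialization only through the scale of the first layer.
- **Saturation of the exponent.** Shrinking the initialization reduces the noise and lengthens the plateau. The optimal compromise gives the exponent $\min\{p,L/(L-2)\}$ (Theorem 4.2).
- **Sharp conditions on the initialization.** The WKT smallness condition is necessary up to its constant (Corollary 5.1). A zero first layer gives their laws with no plateau (Corollary 5.2).

We also prove a version of the lower bound for smooth nonlinear networks whose weights stay bounded (Proposition 6.1).

## 2 Related Work

**Scaling laws and initialization noise.** Random-feature models exhibit a finite-width transient proportional to $t^{-(1-1/a)}$ divided by the width (Bordelon et al., 2024; Paquette et al., 2024). Mean-field calculations predict it for a two-layer model as well (Bordelon et al., 2025). Bordelon and Pehlevan (2025) derive approximate mean-field equations for deep linear networks and observe a finite-width slowdown on easy tasks. For $s=1$, $p>1$ and $a>1$, our noise term has this predicted form. We prove it for the exact flow and find its dependence on the initialization scale.

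In the kernel regime, a random initial function is known to degrade generalization, and making the initial output zero is a remedy (Zhang et al., 2020; Chen et al., 2024). In our setting zero output is not enough, because training itself amplifies the noise.

**Small initialization and the cost of depth.** Escape times near the origin are well studied (Saxe et al., 2014; Jacot et al., 2021; Rawal and DeWeese, 2026). Shamir (2019) shows that scalar linear networks can need time exponential in depth. A tension between small initialization and fast optimization also appears in sparse and low-rank recovery (Woodworth et al., 2020; Stöger and Soltanolkotabi, 2021). We quantify its effect on the scaling exponent at fixed depth.

Our proofs use the time reparameterization and preconditioner estimates of WKT, and adapt their escape and spectral-cutoff arguments. The comparison with a partly independent trajectory follows the leave-one-out idea (Chen et al., 2019). The new step is a comparison that stays accurate through the unstable escape phase, uniformly as $s\to0$.

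## 3 Problem Setup

**Notation.** The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the task parameters, the depth and the width ratios. They never depend on $d$, time or the initialization scales. "With high probability" means with probability at least $1-e^{-d^c}$, for some constant $c>0$ and all sufficiently large $d$.

**Data distribution.** We use the model of WKT. Inputs $x\in\mathbb R^d$ are centered with covariance $\Sigma=\operatorname{diag}(\lambda_i)$, and labels are $\beta^\top x$, where
$$\lambda_i=c_\lambda i^{-a},\qquad \beta_i=c_\beta i^{-b},\qquad p=\frac{a+2b-1}{a}.$$
Here $a,c_\lambda,c_\beta>0$. We assume $p\ge1$ throughout.

**Model.** For $L\ge2$, the predictor is $\theta=(W_L\cdots W_1)^\top$ with $W_k\in\mathbb R^{n_k\times n_{k-1}}$. We take $n_0=d$, $n_L=1$ and hidden widths $n_k\asymp d$. We write $W_{l:k}=W_l\cdots W_k$, with empty products equal to the identity, and $\sigma=\|\theta\|^{1/L}$.

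**Training algorithm and initialization.** All layers follow gradient flow on $\mathcal L=\frac12\|\Sigma^{1/2}(\beta-\theta)\|^2$. The entries of $W_k(0)$ are independent $\mathcal N(0,s_k^2/n_{k-1})$. We assume that, for some $s\in(0,1]$ and some layer $j$,
$$s_k=s\quad(k\ne j),\qquad 0\le s_j\le s .$$
WKT study the case $s_j=s$, and standard initialization is $s_j=s=1$. Allowing one smaller layer lets us identify where the noise comes from.

## 4 Training-Time Scaling at Every Initialization Scale

We use the reparameterized time of WKT,
$$\tau(t)=\int_0^t\sigma^{2(L-1)}\,dt',$$
and define the escape time $t_{\rm e}$ by $\tau(t_{\rm e})=1$. Set
$$S(\tau)=\begin{cases}\log(2+\tau),&p=1,\\ 1,&p>1,\end{cases}\qquad A(\tau)=S(\tau)^{\frac{L-1}{L}},\qquad V(\tau)=\frac1d\sum_{\tau^{1/a}<i\le d}\lambda_i .$$
For $1\le\tau\le(d/2)^a$, integral comparison gives
$$V(\tau)\asymp\begin{cases}d^{-1}\tau^{-(1-1/a)},&a>1,\\ d^{-1}\log(d/\tau),&a=1,\\ d^{-a},&a<1.\end{cases}\tag{1}$$
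In each case $\tau V(\tau)$ is increasing up to constants. It tends to zero when $\tau/d^a\to0$ and is of order one when $\tau\asymp d^a$.

**Overview of the analysis.** Write $\theta=W_1^\top v$ with $v=W_{L:2}^\top$. The $i$-th column of $W_1$ is barely trained while $\tau\lambda_i\ll1$. If $v$ were independent of that column, $\theta_i$ would carry Gaussian noise of variance $s_1^2\|v\|^2/d$. After escape, $\|v\|^2$ has grown to order $A(\tau)$. The unlearned directions should therefore add $s_1^2AV$ to the loss. For small $s=s_1$ this far exceeds the value $s^{2L}V$ suggested by the initial predictor.

The difficulty is that $v$ does depend on these columns, and the escape phase can amplify perturbations by a factor $s^{-(L-1)}$. We delete the noise in the unlearned directions in a way that keeps $W_1(0)\Sigma\beta$ fixed. This cancels the leading perturbation near the origin, and what remains is small enough to offset the amplification.

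### 4.1 Predictor Norm and Loss Scaling

**Theorem 4.1 (Loss law at every initialization scale).** There is a constant $c_0>0$ such that the following holds with high probability. The escape time satisfies
$$t_{\rm e}\asymp\begin{cases}\log(2/s),&L=2,\\ s^{-(L-2)},&L\ge3.\end{cases}\tag{2}$$
Uniformly for $1\le\tau\le c_0d^a$, we have $\|\theta\|^2\asymp S(\tau)$, $\;1+t-t_{\rm e}\asymp\tau/A(\tau)$, and
$$\mathcal L\asymp F(\tau):=\tau^{-p}+s_1^2A(\tau)V(\tau).\tag{3}$$
In particular, if $p>1$, then uniformly for $1\le\bar t\le c_0d^a$,
$$\mathcal L(t_{\rm e}+\bar t)\asymp\bar t^{-p}+s_1^2V(\bar t).\tag{4}$$

The proof occupies Appendices A–E.

### 4.2 Saturation in Training Time

We now count time from initialization and let the scale be tuned to the training budget. Call $q$ *achievable* if there are constants $C,t_0$ and a rule $s=s(t,d)\in(0,1]$ such that $\mathcal L(t)\le Ct^{-q}$ with probability at least $1/2$, for all large $d$ and each $t\in[t_0,c_0d^a]$.

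**Theorem 4.2 (Saturation).** Let $p>1$, $L\ge3$ and $s_1=s$. For every $s\in(0,1]$, with high probability, uniformly for $1\le t\le c_0d^a$,
$$\mathcal L(t)\gtrsim t^{-p}+t^{-\frac{2}{L-2}}\,V(t).\tag{5}$$
There are constants $C_1,t_0$ such that, for each $t\in[t_0,c_0d^a]$, the choice $s=C_1t^{-1/(L-2)}$ gives the reverse inequality with high probability. The largest achievable exponent is
$$\min\Big\{p,\ \frac{L}{L-2}\Big\}.$$
For $L=2$, the largest achievable exponent is $p$.

The proof is in Appendix E. Together with the result of WKT for difficult tasks, it shows that depth pulls the exponent toward one from both sides.

| Task | $L=2$ | $L=3$ | $L=4$ | $L\to\infty$ |
|---|---|---|---|---|
| $p<1$, $s=1$ (WKT) | $\frac{2p}{1+p}$ | $\frac{3p}{1+2p}$ | $\frac{4p}{1+3p}$ | $1$ |
| $p>1$, best $s$ (Theorem 4.2) | $p$ | $\min\{p,3\}$ | $\min\{p,2\}$ | $1$ |

The noise term vanishes if $d\to\infty$ at fixed $t$, so saturation concerns times that grow as a power of $d$. There it causes a polynomial slowdown. For example, take $a=2$ and $p=3$. A tuned two-layer network reaches loss $d^{-3}$ in time of order $d$. By (5), a six-layer network needs time at least of order $d^2$, whichever $s\le1$ is used.

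## 5 Standard Initialization and the Role of the First Layer

For $p\ge1$, WKT prove $\mathcal L\asymp\tau^{-p}$ under their Assumption B.1. It requires $s^2\le\delta(\log d)^{-(L-1)/L}$ when $p=1$, and $s^2\le\delta d^{-a(p-1)}$ when $p>1$, for a small constant $\delta$. Neither rate can be relaxed.

**Corollary 5.1 (Sharp initialization threshold).** With high probability,
$$\sup_{1\le\tau\le c_0d^a}\tau^p\mathcal L\asymp\begin{cases}1+s_1^2(\log d)^{(L-1)/L},&p=1,\\ 1+s_1^2d^{a(p-1)},&p>1.\end{cases}$$

Theorem 4.1 also settles standard initialization, where $t_{\rm e}\asymp1$. Define $t_+$ by $\tau(t_+)=c_0d^a$.

- If $p>1$ and $a>1$, the law $t^{-p}$ holds until $t\asymp d^{a/(1+a(p-1))}$. The exponent then drops to $1-1/a$.
- If $p=1$, the law $t^{-1}(\log t)^{-(L-1)/L}$ holds until $d^{a-\epsilon}$ for any fixed $\epsilon>0$. However, $\mathcal L(t_+)\asymp1/t_+$, so by the end of the window the noise cancels the logarithmic gain from depth.

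Only $s_1$ appears in (3), and only $s$ appears in (2). The trade-off can therefore be avoided.

**Corollary 5.2 (Zero first layer).** Let $s_1=0$ and $s_2=\dots=s_L=1$. There is a constant $t_0$ such that, with high probability, uniformly for $t_0\le t\le t_+$,
$$\mathcal L(t)\asymp\begin{cases}t^{-1}(\log t)^{-(L-1)/L},&p=1,\\ t^{-p},&p>1.\end{cases}$$

Setting the readout or a middle layer to zero also gives $\theta(0)=0$. In that case $s_1=s$, so Theorem 4.2 still applies.

## 6 Extension to Nonlinear Networks

Consider $f(x)=W_L\phi(W_{L-1}\cdots\phi(W_1x))$, where $\phi\in C^2$, $\phi(0)=0$, and $\phi',\phi''$ are bounded. This includes tanh and GELU. The network is trained by gradient flow on $\mathcal L=\frac12\mathbb E(\beta^\top x-f(x))^2$.

**Proposition 6.1.** Let $x\sim\mathcal N(0,\Sigma)$, $a>1$, $L\ge3$ and $n_1\le d/4$, and let all layers have the same scale $s\in(0,1]$. For every $R$ there is $c_R>0$ such that the following holds with high probability. If $1\le t\le c_Rd^a$ and $\max_k\|W_k\|_{\rm op}\le R$ on $[0,t]$, then
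$$\mathcal L(t)\ge c_R\,d^{-a}\,t^{-2/(L-2)}.$$

At $t\asymp d^a$ this is again of order $t^{-L/(L-2)}$. The proof is in Appendix F. Bounded weights are a hypothesis here, whereas for linear networks on easy tasks we prove that the weights stay bounded.

## 7 Conclusion

On easy tasks, a deep network with a common initialization scale must either wait on a plateau or unlearn amplified first-layer noise. The best compromise gives the exponent $\min\{p,L/(L-2)\}$. Depth independence of the exponent thus relies on discounting the plateau or on treating the first layer differently.

Our results concern population gradient flow at a constant learning rate, with $s\le1$. A schedule that takes very large steps on the plateau could shorten it, and scales $s\gg1$ enlarge the effective learning rate. Neither is covered. For nonlinear networks we have only a conditional lower bound.

## A Gradient-Flow Identities and Initialization Bounds

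Write
$$X=W_1^\top,\quad v=W_{L:2}^\top,\quad r=\beta-\theta,\quad g=\Sigma r,\quad \Delta=X-X(0),\quad \rho=\max_k\|W_k\|_{\rm op}.$$
Then $\theta=Xv$, $\dot X=gv^\top$ and $\|\dot W_k\|_{\rm F}=\|W_{L:k+1}\|\,\|W_{k-1:1}g\|$. The full parameter vector $w$ carries the Euclidean norm.

Let $P_N$ project onto the first $N$ coordinates, let $Q_N=I-P_N$, and define the tail seminorm $|y|_N=\|Q_N\Sigma^{1/2}y\|$. For $1\le N\le d$,
$$|y|_N\lesssim N^{-a/2}\|y\|,\qquad |\beta|_N^2\lesssim N^{-ap}\le N^{-a},\qquad \|P_N\beta\|^2\asymp S(N^a).\tag{6}$$
Moreover $|\beta|_N^2\asymp N^{-ap}$ when $N\le d/2$, and $\|\Sigma\beta\|\asymp1$.

### A.1 Deterministic Estimates

The following facts are taken from Lemmas 4.1 and A.1–A.3 and Proposition A.4 of WKT.

**Lemma A.1 (WKT).** From any initialization, the flow exists for all $t\ge0$ and conserves
$$\varepsilon=\max_{k<L}\|W_kW_k^\top-W_{k+1}^\top W_{k+1}\|_{\rm op}.$$
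Suppose $\theta\neq0$ and $\varepsilon\le M\sigma^2$, and set $z=\sigma^{1-L}\theta$. With constants depending only on $L$ and $M$,
$$\sigma^2\le\rho^2\le\sigma^2+C\varepsilon,\qquad \|v\|\asymp\sigma^{L-1},\qquad \|\sigma^{1-L}\dot z-g\|\le C\varepsilon\sigma^{-2}\|g\|,$$
and $\dot\theta=\sigma^{2L-2}\overline Kg$ for a matrix satisfying $cI\preceq\overline K\preceq CI$.

**Lemma A.2.** For $\gamma\in\{0,\frac12\}$,
$$\|Q_N\Sigma^\gamma\Delta(t)\|_{\rm F}\le\int_0^t\|Q_N\Sigma^{\gamma+1}(\beta-X(0)v)\|\,\|v\|\,dt'.$$

**Proof.** We have $\dot\Delta=-\Sigma\Delta vv^\top+\Sigma(\beta-X(0)v)v^\top$. Multiply by $Q_N\Sigma^\gamma$ and take the inner product with $Q_N\Sigma^\gamma\Delta$. The first term contributes $-\|Q_N\Sigma^{\gamma+1/2}\Delta v\|^2\le0$. Apply Cauchy–Schwarz to the second term and integrate. ∎

### A.2 Regular Initializations

Call an initialization, and its flow, *regular* if
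$$\rho(0)\le C_0s,\qquad \|W_{L:j+1}(0)\|\,\|W_{j-1:1}(0)\Sigma\beta\|\ge\frac{s^{L-1}}{C_0},\qquad \|\Sigma^{1/2}\theta(0)\|\le\eta s^L.\tag{7}$$
Here $C_0$ is a large constant, and $\eta$ is a small constant chosen in Appendix B. Every regular flow has $\varepsilon\lesssim s^2$, $\mathcal L\lesssim1$ and $\|g\|\lesssim1$.

Let $G=W_1(0)^\top$ be the Gaussian first layer. For a cutoff $N$, let $\Pi$ be the orthogonal projector onto
$$\operatorname{span}\{\Sigma\beta,\mathbf e_2,\dots,\mathbf e_N\},$$
where the $\mathbf e_i$ are coordinate vectors. Define
$$E=(I-\Pi)G,\qquad G_\alpha=\Pi G+\alpha E,\qquad 0\le\alpha\le1.$$
Then $E^\top\Sigma\beta=0$, and $E$ is independent of $(G_0,W_2(0),\dots,W_L(0))$.

**Lemma A.3.** For a suitable $C_0$ and any fixed $\eta>0$, the following holds with high probability. We have $\|G\|_{\rm op}\le C_0s$, and the initialization with $X(0)=G_\alpha$ is regular for all $N\le d$ and all $\alpha\in[0,1]$.

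**Proof.** The Gaussian operator-norm bound and $\|G_\alpha\|_{\rm op}\le\|G\|_{\rm op}$ give the first condition in (7).

The second condition does not depend on $N$ or $\alpha$, because $G_\alpha^\top\Sigma\beta=G^\top\Sigma\beta$. It involves only layers of scale $s$ and follows from chi-square concentration, one layer at a time.

For the third, condition on $v(0)$, which has norm $O(s^{L-1})$. Then $Gv(0)\sim\mathcal N(0,s_1^2\|v(0)\|^2I/d)$. Since $\operatorname{tr}\Sigma=o(d)$, Gaussian concentration bounds both $\|\Sigma^{1/2}Gv(0)\|$ and $\|\Sigma^{1/2}\Pi Gv(0)\|$ by $\eta s^L$, except with probability $Ce^{-cd}$. Convexity handles $\alpha$, and a union bound handles $N$. ∎

## B Escape from the Origin

Appendices B and C are deterministic and apply to every regular flow. Define
$$\chi=\min\{1,\rho\}^{L-1},\qquad \psi=\max\{1,\rho\}^{L-1},\qquad \zeta=1+\int_0^t\rho^{L-1}\psi\,dt',\qquad \kappa=(L-1)\rho^{L-2}\|g\|.$$
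Thus $\chi\psi=\rho^{L-1}$. The clock $\zeta$ lets us treat the escape phase and the later phase together. The quantity $\kappa$ bounds the negative curvature of the loss. Indeed, multilinearity of $\theta$ gives, for any direction $\xi=(\xi_1,\dots,\xi_L)$,
$$\nabla^2\mathcal L[\xi,\xi]\ge-\|g\|\rho^{L-2}\sum_{k\ne l}\|\xi_k\|_{\rm F}\|\xi_l\|_{\rm F}\ge-\kappa\|\xi\|^2.\tag{8}$$

**Lemma B.1.** If $\eta$ is sufficiently small, every regular flow has the following properties.

1. The escape time satisfies (2), and $\zeta\asymp1+\tau$ at all times.
2. On $[0,t_{\rm e}]$ we have $s\lesssim\rho\lesssim1$. For $t\ge t_{\rm e}$ we have $\sigma\gtrsim1$, so Lemma A.1 applies with a fixed $M$.
3. For $0\le t'\le t\le t_{\rm e}$, we have $\exp\int_{t'}^t\kappa\lesssim\chi(t)/\chi(t')$.

**Proof.** The first two steps adapt Proposition B.2 and Lemma B.7 of WKT. Let
$$\Phi=\langle\Sigma\beta,\theta\rangle-\tfrac12\theta^\top\Sigma\theta=\tfrac12\|\Sigma^{1/2}\beta\|^2-\mathcal L .$$
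Then $\dot\Phi=\|\dot w\|^2$, $\Phi\le C\sigma^L$ and $\Phi(0)\ge-C\eta s^L$.

**Step 1: Initial decrease of the loss.** Let $t_\circ=hs^{2-L}$ for a small constant $h$. Since $\|\dot W_k\|_{\rm F}\lesssim\rho^{L-1}$, each layer moves by at most $Chs$ on $[0,t_\circ]$. On this interval $\|g-\Sigma\beta\|\lesssim h+\eta$, and (7) gives
$$\|\dot W_j\|_{\rm F}\ge\big(C_0^{-1}-C(h+\eta)\big)s^{L-1}\ge\frac{s^{L-1}}{2C_0}.$$
In particular $\rho\asymp s$ there. Fix $h$ small enough that also $\tau(t_\circ)\le1/2$, and then choose $\eta\ll h$. We obtain
$$\Phi(t_\circ)\ge\big(h/(4C_0^2)-C\eta\big)s^L\gtrsim s^L.$$
Hence $\sigma\gtrsim s$ for all $t\ge t_\circ$, and Lemma A.1 applies from then on.

**Step 2: Growth.** For $t\ge t_\circ$ set $u=s+\int_{t_\circ}^t\sigma^{L-1}dt'$. Lemma A.1 gives $\|dz/du\|\lesssim1$, so $\sigma=\|z\|\lesssim u$. It also gives $\|d\theta/du\|\lesssim1$ while $u\le2$. Thus $\|g\|\gtrsim1$ for $s\le u\le s+u_*$, where $u_*$ is a small constant. On that interval,
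$$\frac{d\Phi}{du}\gtrsim\sigma^{L-1}\gtrsim\Phi^{(L-1)/L},$$
so $\Phi^{1/L}\gtrsim u$. Since $\Phi$ is nondecreasing,
$$\min\{u,1\}\lesssim\sigma\lesssim u\qquad(t\ge t_\circ).$$
The value $u_{\rm e}=u(t_{\rm e})$ satisfies $\int_s^{u_{\rm e}}\sigma^{L-1}du\in[\frac12,1]$, so $u_{\rm e}-s\asymp1$. Therefore $\rho\asymp\sigma\asymp u$ on $[t_\circ,t_{\rm e}]$, and
$$t_{\rm e}\asymp s^{2-L}+\int_s^{u_{\rm e}}u^{1-L}du.$$
This proves (2) and part 2. We also have $\zeta(t_{\rm e})\lesssim1$, and $\dot\zeta\asymp\dot\tau$ after $t_{\rm e}$, which completes part 1.

**Step 3: Amplification.** On $[t_\circ,t_{\rm e}]$ we have $\|g-\Sigma\beta\|\lesssim u^L$. Lemma A.1 then gives $\|dz/du-\Sigma\beta\|\lesssim u^L+s^2/u^2$. Integrating,
$$\sigma=\|\Sigma\beta\|\,u+O(s+u^{L+1}).$$
Together with $\sigma\asymp u$ and $\rho/\sigma\le1+Cs^2/u^2$, this yields
$$\kappa\,dt=(L-1)\Big(\frac\rho\sigma\Big)^{L-2}\frac{\|g\|}{\sigma}\,du\le\Big(\frac{L-1}{u}+\frac{Cs}{u^2}+C\Big)du.$$
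The last two terms have bounded integral on $[s,u_{\rm e}]$, and $\chi\asymp u^{L-1}$. This proves part 3 for $t'\ge t_\circ$. On $[0,t_\circ]$ we have $\int\kappa\lesssim1$ and $\chi\asymp s^{L-1}$, which covers the remaining times. ∎

## C Predictor-Norm Scaling and Stability after Escape

For $\tau\ge1$, Lemma A.1 gives
$$\frac{d\mathcal L}{d\tau}\le-c\|g\|^2\le-c\lambda_N\big(2\mathcal L-|r|_N^2\big).\tag{9}$$
As in Lemma C.3 of WKT, we use a moving cutoff. Set $N_\tau=\lfloor(\tau/K)^{1/a}\rfloor$, and fix $K\ge1$ so large that $2c\lambda_{N_\tau}\ge(p+1)/\tau$. For $K\le\tau\le d^a$, (9) implies
$$\frac{d}{d\tau}\big(\tau^{p+1}\mathcal L\big)\le\frac{p+1}{2}\,\tau^p\,|r|_{N_\tau}^2.\tag{10}$$

**Lemma C.1.** For $1\le\tau\le d^a$, we have $\sigma^{2L}\asymp S(\tau)$, $\|v\|^2\asymp A(\tau)$ and $\mathcal L\lesssim A(\tau)/\tau$.

**Proof.** On $[1,K]$ the claims follow from Lemma B.1 and $\|d\theta/d\tau\|\lesssim1$.

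Let $\tau\ge K$ and $N=N_\tau$. By (6), $\|Q_N\Sigma\beta\|\lesssim N^{-a}$. Lemma A.2 gives
$$\|Q_N\Delta\|_{\rm F}\lesssim N^{-a}\int_0^t(1+\|v\|)\|v\|\,dt'\lesssim N^{-a}\zeta\lesssim1.$$
Hence $\|Q_N\theta\|\lesssim\sigma^{L-1}$ and $|r|_N^2\lesssim\sigma^{2L-2}/\tau$.

Let $\bar\sigma$ be the maximum of $\sigma$ on $[1,\tau]$. Integrating (10) gives $\mathcal L\lesssim\bar\sigma^{2L-2}/\tau$. Consequently
$$\|\theta-P_N\beta\|\le\sqrt{2\mathcal L/\lambda_N}+\|Q_N\theta\|\lesssim\bar\sigma^{L-1}.\tag{11}$$
By (6) and the monotonicity of $S$, we get $\bar\sigma^L\lesssim\sqrt S+\bar\sigma^{L-1}$, and so $\bar\sigma^L\lesssim\sqrt S$.

Substituting this into (11) gives $\sigma^L\ge c\sqrt S-CS^{(L-1)/(2L)}$. That proves the lower bound on $\sigma$ when $S$ is large, and $\sigma\gtrsim1$ proves it otherwise. The other two claims follow. ∎

**Lemma C.2.** For $0\le t'\le t$ with $\tau(t)\le d^a$,
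$$\exp\int_{t'}^t\kappa\lesssim\frac{\chi(t)}{\chi(t')}\Big(\frac{\zeta(t)}{\zeta(t')}\Big)^{1/8},\qquad \frac{\psi(t)}{\psi(t')}\lesssim\Big(\frac{\zeta(t)}{\zeta(t')}\Big)^{1/8}.$$

**Proof.** The second bound holds because $\psi^2\asymp A(\zeta)$. For the first, Lemma B.1 lets us assume $t'\ge t_{\rm e}$, where $\chi\asymp1$.

Let $\kappa_i$ be the integral of $\kappa\,dt$ over $I_i=\{2^i\le\tau\le\min(2^{i+1},d^a)\}$. We have $\kappa\,dt\asymp\|g\|\sigma^{-L}d\tau$. Cauchy–Schwarz and (9) give
$$\int_{I_i}\|g\|\,d\tau\lesssim\sqrt{2^i\mathcal L(2^i)},\qquad \kappa_i^2\lesssim\frac{2^i\mathcal L(2^i)}{S(2^i)},\tag{12}$$
where $\mathcal L$ is read as a function of $\tau$. By Lemma C.1, every $\kappa_i$ is $O(1)$. It therefore suffices to show that only $O(1)$ of them exceed $\frac18\log2$.

If $p=1$, Lemma C.1 gives $\kappa_i^2\lesssim(1+i)^{-1/L}$, which is enough.

If $p>1$, then $\|\beta\|$, $\rho$ and $d\tau/dt$ are all comparable to one. The flow satisfies
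$$\tfrac12\tfrac{d}{dt}\|X^\top\beta\|^2=\langle\beta,\theta\rangle\langle\beta,g\rangle,\qquad \tfrac12\tfrac{d}{dt}\|W_L\|^2=\langle\theta,g\rangle=\langle\beta,g\rangle-2\mathcal L.$$
Combining these identities,
$$2\mathcal L=\frac12\frac{d}{dt}\Big(\frac{\|X^\top\beta\|^2}{\|\beta\|^2}-\|W_L\|^2\Big)+\frac{\langle\beta,r\rangle\langle\beta,g\rangle}{\|\beta\|^2}.\tag{13}$$
The first term on the right has bounded integral. For the second, fix $0<\nu<\frac12\min\{1,p-1\}$, so that $\|\Sigma^{-\nu}\beta\|\lesssim1$. Hölder's inequality and Lemma C.1 give
$$|\langle\beta,r\rangle|\lesssim\|\Sigma^\nu r\|\le\|\Sigma^{1/2}r\|^{2\nu}\|r\|^{1-2\nu}\lesssim\tau^{-\nu}.$$
By (12), the last term of (13) contributes $O(2^{-i\nu})$ on $I_i$. Thus $\int_1^{d^a}\mathcal L\,d\tau\lesssim1$. Since $\mathcal L$ is nonincreasing,
$$\sum_i\kappa_i^2\lesssim\sum_i2^i\mathcal L(2^i)\lesssim1.\qquad∎$$

## D Persistence of the Initialization Noise

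Fix a cutoff $N$. A subscript $\alpha$ denotes the flow started from $X(0)=G_\alpha$. The true flow is $\alpha=1$, and the flow $\alpha=0$ is independent of $E$.

Let $K'$ be a large constant, chosen below. Define $t_N$ by $\zeta_0(t_N)=K'N^a$, and set
$$Y^2=F(N^a)=N^{-ap}+s_1^2A(N^a)V(N^a).$$
Constants in this appendix may depend on $K'$ unless stated otherwise. We assume $N_0\le N\le c_1d$, where $N_0$ is large and $c_1$ is small in terms of $K'$.

We need two geometric facts. Let $\omega$ be the unit vector along $\lambda_1\beta_1\mathbf e_1+Q_N\Sigma\beta$. Then $\Pi=\omega\omega^\top+\sum_{i=2}^N\mathbf e_i\mathbf e_i^\top$, so for every $y$,
$$|\Pi y|_N\le|\omega|_N\|y\|\lesssim N^{-a}|\beta|_N\|y\|.\tag{14}$$
If instead $\Pi y=0$, then $y_2=\dots=y_N=0$ and $\langle\Sigma\beta,y\rangle=0$. Therefore, using (6),
$$|y_1|\lesssim|\beta|_N|y|_N,\qquad \|\Sigma y\|\lesssim N^{-a/2}|y|_N.\tag{15}$$

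**Lemma D.1.** With high probability, for all $N_0\le N\le c_1d$ and all $t\le t_N$,
$$|Ev_0|_N\lesssim\chi_0Y,\qquad\text{and}\qquad |\beta-Ev_0|_N\gtrsim Y\ \text{ whenever }\tau_0\ge N^{a/4}.$$

**Proof.** Fix $N$ and condition on a regular initialization of the flow $\alpha=0$. This does not change the law of $E$.

Fix a vector $y$ with $\|y\|^2\lesssim A(N^a)$. Then $Ey\sim\mathcal N(0,s_1^2\|y\|^2(I-\Pi)/d)$. Since $|\omega|_N^2\le\lambda_{N+1}$,
$$\mathbb E|Ey|_N^2\asymp s_1^2\|y\|^2V(N^a),\qquad \mathbb E|\beta-Ey|_N^2=|\beta|_N^2+\mathbb E|Ey|_N^2.\tag{16}$$
Both seminorms are $\ell$-Lipschitz functions of standard Gaussian variables, with $\ell^2\lesssim s_1^2A(N^a)N^{-a}/d$. Because $dV(N^a)\gtrsim N^{1-a}$, there is $c>0$ such that
$$\frac{Y^2}{\ell^2}\gtrsim\frac{dN^{-a(p-1)}}{\log d}+N\gtrsim d^{3c}.$$
By Gaussian concentration and the Gaussian Poincaré inequality, each seminorm is within $d^{-c}Y$ of its root mean square, except with probability $2e^{-c'd^c}$.

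We apply this to $y=v_0/\chi_0$ and to $y=v_0$. Both have norm at most $\psi_0\lesssim A(N^a)^{1/2}$. Moreover $\|v_0\|^2\asymp A(N^a)$ when $\tau_0\ge N^{a/4}$, by Lemma C.1. Thus (16) gives both claims at any fixed time.

To make them uniform in time, note that $\|\dot v_0\|\lesssim\rho_0^{2L-3}$, $|\dot\chi_0|\lesssim\chi_0\rho_0^{L-2}$ and $s\lesssim\rho_0$. For either choice of $y$, this gives
$$s\|\dot y\|\lesssim\rho_0^{2L-2}/\chi_0=\dot\zeta_0 .$$
On the event $\|E\|_{\rm op}\le C_0s$, the vector $Ey$ is therefore $O(1)$-Lipschitz in $\zeta_0$. Since $Y\ge d^{-ap/2}$, a grid of spacing $d^{-ap}$ in $\zeta_0$ suffices. A union bound over its polynomially many points and over $N$, together with Lemma A.3, completes the proof. ∎

**Proposition D.2.** There are constants $N_0,c_1,\delta>0$ such that, with high probability, the true flow satisfies for all $N_0\le N\le c_1d$:
$$|r|_N^2\lesssim F(N^a)\quad\text{if }\tau\le2^aKN^a,\qquad |r|_N^2\gtrsim F(N^a)\quad\text{if }N^{a/2}\le\tau\le\delta N^a.$$

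**Proof.** Work on the events of Lemmas A.3 and D.1. Regard $E$ as a parameter direction supported on the first layer. The flow is smooth in $\alpha$, and $\xi_\alpha=\partial_\alpha w_\alpha-E$ satisfies
$$\dot\xi_\alpha=-\nabla^2\mathcal L(w_\alpha)(\xi_\alpha+E),\qquad \xi_\alpha(0)=0.\tag{17}$$

**Step 1: Comparable clocks.** Let $[0,t^*]$ be the largest initial subinterval of $[0,t_N]$ on which $\sup_\alpha\|\xi_\alpha\|\le\rho_0/2$. Since
$$w_\alpha=w_0+\alpha E+\int_0^\alpha\xi_{\alpha'}\,d\alpha',$$
we have $|\rho_\alpha-\rho_0|\le\rho_0/2+C_0s$ on this interval. Both $\rho_\alpha$ and $\rho_0$ are $\gtrsim s$, so they are comparable. The same then holds for $\chi$, $\psi$ and $\zeta$, with constants independent of $K'$.

Fix $K'$ so large that $t^*=t_N$ would imply $\tau_1(t_N)\ge2^aKN^a$. For small $c_1$, every $\tau_\alpha$ is at most $d^a$ on $[0,t^*]$, so Appendix C applies. We now work on $[0,t^*]$ and write $\rho,\chi,\psi,\zeta$ for the values at $\alpha=0$.

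**Step 2: The forcing term.** Define the continuous function
$$H=\chi^{-1}\sup_\alpha\big(|E(v_\alpha-v_0)|_N+|\Delta_\alpha v_\alpha|_N\big).$$
By (14) and $\psi\lesssim\zeta\le K'N^a$,
$$|\Pi Gv_\alpha|_N\lesssim N^{-a}\zeta\chi Y\lesssim\chi Y.\tag{18}$$
Since $\theta_\alpha=\Pi Gv_\alpha+\alpha Ev_\alpha+\Delta_\alpha v_\alpha$, Lemma D.1 gives
$$|Ev_\alpha|_N+|G_\alpha v_\alpha|_N+|\theta_\alpha|_N\lesssim\chi(Y+H).\tag{19}$$
Differentiating the loss twice yields
$$\|\nabla^2\mathcal L(w_\alpha)E\|\lesssim\rho^{L-1}\|\Sigma Ev_\alpha\|+\rho^{L-2}\|E^\top g_\alpha\|.$$
Because $E^\top\Sigma\beta=0$, we have $E^\top g_\alpha=-E^\top\Sigma\theta_\alpha$. Apply (15) to $Ey$ for unit vectors $y$, using $|Ey|_N\lesssim sN^{-a/2}$. This gives
$$\|E^\top g_\alpha\|\lesssim sN^{-a/2}\big(|\theta_\alpha|_N+|\langle\mathbf e_1,\theta_\alpha\rangle|\,|\beta|_N\big).$$
The loss is bounded, so $|\langle\mathbf e_1,\theta_\alpha\rangle|\lesssim\min\{1,\rho^L\}\le\chi$. With (15), (19) and $s\lesssim\rho$, we conclude that
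$$\|\nabla^2\mathcal L(w_\alpha)E\|\lesssim N^{-a/2}\rho^{L-1}\chi\,(Y+H).\tag{20}$$

**Step 3: A Volterra inequality.** Set
$$J=\int_1^\zeta(\zeta/\zeta')^{1/4}(Y+H)\,d\zeta',$$
where $H$ is evaluated at clock value $\zeta'$. By (8) and (17),
$$\|\xi_\alpha(t)\|\le\int_0^t\exp\Big(\int_{t'}^t\kappa_\alpha\Big)\,\|\nabla^2\mathcal L(w_\alpha(t'))E\|\,dt'.$$
The factor $\chi$ in (20) cancels the factor $1/\chi(t')$ in Lemma C.2. Using $\rho^{L-1}dt=d\zeta/\psi$ and the second bound of that lemma, we get
$$\sup_\alpha\|\xi_\alpha\|\lesssim N^{-a/2}\,\frac{\chi}{\psi}\,J.\tag{21}$$
It follows that
$$|E(v_\alpha-v_0)|_N\lesssim sN^{-a/2}\rho^{L-2}\sup_{\alpha'}\|\xi_{\alpha'}\|\lesssim N^{-a}\chi J.$$
Lemma A.2 with $\gamma=\frac12$ and (19) similarly give
$$|\Delta_\alpha v_\alpha|_N\lesssim\rho^{L-1}N^{-a}\int_0^t(Y+H)\rho^{L-1}dt'\lesssim N^{-a}\chi J.$$
Thus $H\lesssim N^{-a}J$. By Cauchy–Schwarz, $J^2\le2\zeta\int_1^\zeta(Y+H)^2d\zeta'$. Since $\zeta\le K'N^a$,
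$$(Y+H)^2\le2Y^2+CN^{-a}\int_1^\zeta(Y+H)^2\,d\zeta'.$$
Grönwall's inequality gives $Y+H\lesssim Y$. Hence
$$J\lesssim\zeta Y,\qquad H\lesssim\zeta N^{-a}Y.\tag{22}$$

**Step 4: Closing the bootstrap.** We have $\chi\le\rho$ and $\zeta/\psi\lesssim N^a/A(N^a)^{1/2}$. Then (21) and (22) give
$$\frac{\sup_\alpha\|\xi_\alpha\|^2}{\rho^2}\lesssim\frac{N^aY^2}{A(N^a)}\le\frac{N^{-a(p-1)}}{A(N^a)}+N^aV(N^a).$$
The first term on the right tends to zero as $N\to\infty$, also when $p=1$. By (1), the second tends to zero as $N/d\to0$. For large $N_0$ and small $c_1$, the left side is therefore at most $1/16$. By continuity, $t^*=t_N$.

**Step 5: The residual.** For the true flow,
$$r=(\beta-Ev_0)-E(v_1-v_0)-\Delta_1v_1-\Pi Gv_1.$$
By (18) and (22),
$$\big|\,|r|_N-|\beta-Ev_0|_N\,\big|\lesssim(1+\tau_1)N^{-a}Y.$$
Lemma D.1 now gives the upper bound. If $\tau_1\ge N^{a/2}$ and $N_0$ is large, then $\tau_0\ge N^{a/4}$ by Step 1. Lemma D.1 then gives $|r|_N\ge(c-C\tau_1N^{-a})Y$, and a small $\delta$ yields the lower bound. ∎

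## E Training-Time Loss Scaling

**Proof of Theorem 4.1.** Lemmas A.3, B.1 and C.1 give (2) and $\|\theta\|^2\asymp S(\tau)$. They also give
$$1+t-t_{\rm e}\asymp1+\int_1^\tau\frac{d\tau'}{A(\tau')}\asymp\frac{\tau}{A(\tau)}.$$

By (1), multiplying the argument of $F$ by a constant changes $F$ by at most a constant factor, as long as both arguments lie in $[1,(d/2)^a]$. Choose $\tau_*$ large and $c_0$ small, so that the cutoffs below lie in $[N_0,c_1d]$ for $\tau_*\le\tau\le c_0d^a$.

For the upper bound, Proposition D.2 with $N=N_\tau$ gives $|r|_{N_\tau}^2\lesssim F(\tau)$. The function $\tau^pF(\tau)$ is at least one and is increasing up to constants. Integrating (10) from $\tau_*$ therefore gives $\mathcal L\lesssim F(\tau)$.

For the lower bound, take $N=\lceil(\tau/\delta)^{1/a}\rceil$. For large $\tau_*$ we have $N^{a/2}\le\tau\le\delta N^a$, so
$$2\mathcal L\ge|r|_N^2\gtrsim F(N^a)\asymp F(\tau).$$

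On $[1,\tau_*]$, both $F$ and $\mathcal L$ are comparable to one, the latter by monotonicity. This proves (3). When $p>1$ we have $\tau\asymp1+t-t_{\rm e}$, so (4) follows after decreasing $c_0$. ∎

**Proof of Theorem 4.2.** If $t<t_{\rm e}$, then $\mathcal L(t)\ge\mathcal L(t_{\rm e})\gtrsim1$, which implies (5). If $t\ge t_{\rm e}$, then (2) gives $s^2\gtrsim t^{-2/(L-2)}$. By monotonicity and (4),
$$\mathcal L(t)\ge\mathcal L(t_{\rm e}+t)\gtrsim t^{-p}+s^2V(t)\gtrsim t^{-p}+t^{-2/(L-2)}V(t).$$

Conversely, take $s=C_1t^{-1/(L-2)}$, with $C_1$ large enough that (2) gives $t_{\rm e}\le t/2$. Take $t_0\ge2$ large enough that $s\le1$. Then (4) with $\bar t=t-t_{\rm e}\in[t/2,t]$ gives the reverse inequality.

Since $V(t)\lesssim1/t$, this choice achieves the exponent $\min\{p,L/(L-2)\}$. At $t=c_0d^a$ we have $V(t)\asymp1/t$, so (5) excludes every larger exponent as $d\to\infty$.

For $L=2$, the bound $\mathcal L(t)\gtrsim t^{-p}$ follows in the same way. The choice $s^2=t^{1-p}$ gives $t_{\rm e}\lesssim\log t$ and $s^2V(t)\lesssim t^{-p}$, so it achieves the exponent $p$. ∎

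**Proof of Corollaries 5.1 and 5.2.** Up to constants, $\tau^pF(\tau)$ is largest at $\tau=c_0d^a$, where $V\asymp d^{-a}$. This gives Corollary 5.1. In Corollary 5.2 we have $t_{\rm e}\asymp1$ and $F(\tau)=\tau^{-p}$. Inverting $t\asymp\tau/A(\tau)$ gives $\tau\asymp tA(t)$, and the claim follows. ∎

## F The Lower Bound for Nonlinear Networks

**Proof of Proposition 6.1.** Constants may depend on $R$ and $\phi$. Let $Q=Q_{\lfloor d/2\rfloor}$. With high probability, $\|W_k(0)\|_{\rm op}\lesssim s$ for all $k$.

Projecting $QG$ orthogonally to $Q\beta$ gives a Gaussian matrix with at least $d/2-1$ rows and at most $d/4$ columns. With high probability its smallest singular value is $\gtrsim s$. Hence $\|Q(\beta-Gy)\|\gtrsim s\|y\|$ for all $y$. By the triangle inequality and $\|G\|_{\rm op}\lesssim s$,
$$\|Q(\beta-Gy)\|\gtrsim\|Q\beta\|+s\|y\|\qquad\text{for all }y.\tag{23}$$
We may assume $\mathcal L(t)\le\frac18\|\Sigma^{1/2}\beta\|^2$, since otherwise the claim is immediate.

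**Step 1: Escape time.** Let $D=s+\|w-w(0)\|$. Then $|f(x)|\lesssim D^L\|x\|$ and $\|\nabla_wf(x)\|\lesssim D^{L-1}\|x\|$. Since $a>1$, we have $\mathbb E\|x\|^2\lesssim1$. Therefore $\mathcal L\le\mathcal L(0)\lesssim1$ and $\dot D\lesssim D^{L-1}$. The assumed bound on $\mathcal L(t)$ forces $D(t)\gtrsim1$, so
$$s^{2-L}\le D(t)^{2-L}+Ct\lesssim t.$$

**Step 2: Remaining noise.** Write $f(x)=\Gamma(X^\top x)$ and $\bar v=\mathbb E\nabla\Gamma$. On $[0,t]$, both $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|_{\rm op}$ are $O(1)$. Gaussian integration by parts gives $\mathbb E[xf(x)]=\Sigma X\bar v$ and
$$\dot X=\Sigma(\beta\bar v^\top+XB),\qquad B=\mathbb E\big[(\beta^\top x-f)\nabla^2\Gamma-\nabla\Gamma\,\nabla\Gamma^\top\big],\qquad \|B\|_{\rm op}\lesssim1.$$
Thus $\|Q\dot X\|_{\rm op}\lesssim d^{-a}(\|Q\beta\|+\|QX\|_{\rm op})$. For $t\le d^a$, Grönwall's inequality gives
$$\|Q(X-G)\|_{\rm op}\lesssim td^{-a}\big(\|Q\beta\|+s\big).\tag{24}$$
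Projecting $f$ onto linear functions gives $2\mathcal L\ge\|\Sigma^{1/2}(\beta-X\bar v)\|^2$. The assumed bound on $\mathcal L(t)$ and $\|X\|_{\rm op}\le R$ then imply $\|\bar v(t)\|\asymp1$.

For $t\le c_Rd^a$ with $c_R$ small, (23) and (24) yield $\|Q(\beta-X\bar v)\|\gtrsim s$. Hence $\mathcal L(t)\gtrsim d^{-a}s^2$. By Step 1, $s^2\gtrsim t^{-2/(L-2)}$, which completes the proof. ∎
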